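\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\fa}{\forall}
\newcommand{\ra}{\rightarrow}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\lra}{\longrightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\nat}{\mathit{nat}}
\newcommand{\lp}{\mathit{loop}}
\newcommand{\Rec}{\mathit{Rec}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cod}{\mathrm{cod}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\ID}[1]{\widehat{\mathrm{ID}}_{#1}}
\newcommand{\ATR}{\mathrm{ATR}_0}
\newcommand{\ACA}{\mathrm{ACA}_0}
\newcommand{\Thy}{\mathcal{T}}
\newcommand{\Sys}{\mathrm{T}}
\newcommand{\SN}{\mathcal{SN}}
\newcommand{\wh}{{\downarrow}}
\newcommand{\ret}{\trianglelefteq}
\newcommand{\den}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{Three rewrite rules for the functions of predicative analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
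\institute{}
\maketitle

\begin{abstract}
We give a theory in minimal deduction modulo, with three rewrite rules
and no axioms, whose proofs define exactly the provably total
functions of $\ATR$. More generally, we determine the functions
definable in G\"odel's system T modulo any finite positive system of
recursive definitions of function types.
\end{abstract}

A normalizing calculus can be measured by the numerical functions it
defines. Those of G\"odel's system T are the provably total functions
of first-order arithmetic, and those of Girard's system F are the
provably total functions of second-order arithmetic. Between the two
lies predicative analysis, whose ordinal is the Feferman--Sch\"utte
ordinal $\Gamma_0$ and whose provably total functions are those of the
theory $\ATR$. The usual calculi for these functions have dependent
types and an infinite hierarchy of universes \cite{Feferman,Avigad98}.

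Deduction modulo \cite{DHK,DW03} offers another way to strengthen a
calculus: the reduction of proofs is left unchanged and propositions
are identified by rewrite rules. Dowek and Werner \cite{DW05} have
shown that the system T can be simulated with the two rules
\begin{align}
\eps(\nat) &\lra \fa p~(\eps(p) \Ra (\eps(\nat) \Ra \eps(p) \Ra
\eps(p)) \Ra \eps(p)) \label{rnat}\\
\eps(y \ra z) &\lra \eps(y) \Ra \eps(z) \label{rarrow}
\end{align}
The first is recursive, and the recursive occurrence is positive
without being strictly positive. Their normalization proofs, including
the predicative one, interpret it with a fixpoint of a monotone
function on reducibility candidates. As the same method applies to
many other rules, one may ask what such fixpoints cost and how much of
predicative mathematics they capture.

Mendler \cite{Mendler} has shown that a positivity condition is
necessary and sufficient for type equations to preserve strong
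normalization. When there is no recursor at all, David and Nour
\cite{DN} have proved normalization in Peano arithmetic. When all
positive recursive types come with their own iterators and
coiterators, Curzi and Das \cite{CD} have shown that one gets the
functions of the highly impredicative theory $\Pi^1_2$-$\mathrm{CA}_0$.
As far as we know, the case that arises in deduction modulo, with a
recursor on numbers and bare equations on the other types, had not
been determined.

We show that this case reaches the limit of predicativity and does not
cross it. If we add to (\ref{rnat}) and (\ref{rarrow}) the rule
\begin{equation}
\eps(\lp(y)) \lra \eps(\lp(y) \ra y) \Ra \eps(y) \label{rloop}
\end{equation}
then proofs in minimal logic still normalize, they define exactly the
provably total functions of $\ATR$, and their normalization is not
provable in $\ATR$.

This is the last case of a complete classification. For {\em every}
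finite positive system of recursive definitions of function types,
possibly with parameters, the system T modulo these definitions
defines exactly the provably total functions of one of Feferman's
fixpoint theories $\ID{0}, \ID{1}, \dots$, or of their union. The
index is the length of the longest chain of recursive types in which
each type depends on the next one with both polarities, counting only
types that can return a number. For instance, the single equation
$a = (a \ra \nat) \ra \nat$ raises the ordinal of the system T from
$\eps_0$ to $\varphi_{\eps_0}(0)$, as one Martin-L\"of universe does.

As in \cite{CD}, the lower bounds are obtained by realizability and
the upper bounds by formalizing a computability argument. For the
lower bounds, we show that one recursive type is enough to realize all
the fixpoints of a given level. The main difficulty is in the upper
bounds: the equations that must be solved at a given level cannot
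always be gathered into one monotone equation. We solve them by taking
a generic point in a pseudo-hierarchy with several dimensions. This
extends the one-dimensional argument of Avigad \cite{Avigad96}. We
also show that the rule (\ref{rnat}) itself needs no fixpoint.

\section{Deduction modulo}

\subsection{Proofs modulo}

We work in minimal natural deduction. The only predicate symbol is the
unary symbol $\eps$, and propositions are built with $\Ra$ and $\fa$.
Proof-terms are given by
$$\pi ::= \alpha \mid \lambda\alpha~\pi \mid (\pi~\pi') \mid
\lambda p~\pi \mid (\pi~t)$$
They are typed by the usual axiom, introduction and elimination rules,
and by a conversion rule: if $\Gamma \vdash \pi : A$ and $A \equiv B$
then $\Gamma \vdash \pi : B$, where $\equiv$ is the congruence
generated by the rewrite rules. Reduction $\triangleright$ is the
contextual closure of
$((\lambda\alpha~\pi)~\sigma) \triangleright (\sigma/\alpha)\pi$ and
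$((\lambda p~\pi)~t) \triangleright (t/p)\pi$.

\subsection{Defining types}

\begin{definition}[The theory $\Thy_D$]
A {\em system of definitions} $D$ is a finite set of function symbols
$c$, different from the constant $\nat$, with one rule
$$\eps(c(y_1,\dots,y_m)) \lra \eps(d_c) \Ra \eps(r_c)$$
for each of them. Here $d_c$ and $r_c$ are terms built from the
distinct variables $y_1,\dots,y_m$, the constant $\nat$ and the
symbols of $D$. We always assume that $D$ contains the symbol $\ra$
with the rule (\ref{rarrow}). The theory $\Thy_D$ has no axioms. Its
rewrite rules are (\ref{rnat}) and the rules of $D$.
\end{definition}

This rewrite system is orthogonal, hence confluent \cite{KOR}. Thus
two implications, or two universal propositions, are congruent only if
their components are. Moreover, an implication, a universal
proposition and an atom $\eps(p)$, where $p$ is a variable, are
pairwise non-congruent. It follows that reduction preserves typing.
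These syntactic facts are provable in Peano arithmetic.

A {\em type} is a closed term. If $s = c(t_1,\dots,t_m)$ is a type, we
write $\dom(s)$ and $\cod(s)$ for the corresponding instances of $d_c$
and $r_c$. We write $s \sim t$ when $\eps(s) \equiv \eps(t)$, so that
$s \sim \dom(s) \ra \cod(s)$ for every type other than $\nat$. We
write $\neg s$ for $s \ra \nat$.

\begin{definition}[The system $\Sys_D$]
The system $\Sys_D$ is the typed lambda-calculus whose types are the
types above, taken modulo $\sim$, extended with $0$, $S$, and a
recursor $\Rec^s$ for each type $s$. Its reduction rules are $\beta$
and
$$\Rec^s(a,f,0) \lra a \qquad\qquad
\Rec^s(a,f,S(u)) \lra (f~u~\Rec^s(a,f,u))$$
\end{definition}

A function $f$ from $\mathbb{N}$ to $\mathbb{N}$ is {\em definable in
$\Sys_D$} if there is a closed term $u$ of type $\nat \ra \nat$ such
that $(u~S^n(0))$ reduces to $S^{f(n)}(0)$ for all $n$. In $\Thy_D$ we
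use Parigot's numerals \cite{Parigot}, the normal proofs of
$\eps(\nat)$ defined by
$$\overline{n} = \lambda p~\lambda\alpha~\lambda\beta~b_n \qquad
b_0 = \alpha \qquad b_{n+1} = (\beta~\overline{n}~b_n)$$
The function $f$ is {\em definable in $\Thy_D$} if there is a closed
proof $\pi$ of $\eps(\nat) \Ra \eps(\nat)$ such that
$(\pi~\overline{n})$ reduces to $\overline{f(n)}$ for all $n$.

\subsection{The rank of a system}

A {\em signed graph} is a directed graph in which each edge is
positive or negative. Two vertices may be joined by edges of both
signs. The sign of a path is the product of the signs of its edges,
and the empty path is positive. Paths may repeat vertices, and a
{\em cycle} is a non-empty closed path.

\begin{definition}[Rank]
A signed graph is {\em positive} if all its cycles are positive. A
vertex is {\em recursive} if it lies on a cycle. For recursive
vertices $s$ and $t$, we write $s \succ t$ if there are both a
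positive and a negative path from $s$ to $t$. The {\em rank} of the
graph is the supremum, in $\mathbb{N} \cup \{\infty\}$, of the numbers
$k$ for which there is a chain $s_k \succ \dots \succ s_1$ of
recursive vertices. It is $0$ if no vertex is recursive.
\end{definition}

In a positive graph, $\succ$ is a strict partial order. Hence a finite
positive graph has a finite rank. Passing to a subgraph preserves
positivity and does not increase the rank.

\begin{definition}[The graph of a system]
The {\em graph of $D$} has the types as vertices. From each type
$s \neq \nat$, it has a negative edge to $\dom(s)$ and a positive edge
to $\cod(s)$. The system $D$ is {\em positive} if this graph is, and
the {\em rank} of $D$ is the rank of this graph.

A type $s$ is {\em live} if $s \sim s_1 \ra \dots \ra s_n \ra \nat$,
where each $s_i$ is the type of a closed term of $\Sys_D$. The
{\em live rank} of $D$ is the rank of the subgraph induced by the live
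types. The system $D$ is {\em ground} if, from every type, iterating
$\cod$ leads to $\nat$.
\end{definition}

For equations without parameters, positivity is Mendler's condition.
In a ground system, every type has a closed term
$\lambda x_1 \dots \lambda x_n~0$. Thus all types are live and the two
ranks agree.

\begin{example}\label{exinf}
Let $D_\infty$ consist of the rules (\ref{rarrow}) and (\ref{rloop}).
It is ground, as $\cod(s)$ is always a proper subterm of $s$. Measure
each type by its size, except that $\lp(t) \ra t$ is given the size of
$\lp(t)$. All edges decrease this measure strictly, except the two
negative edges between $\lp(t)$ and $\lp(t) \ra t$, which preserve it.
Hence $D_\infty$ is positive and these are its only recursive types.
There is a positive edge from $\lp(t)$ to $t$, and a negative path
through $\lp(t) \ra t$. Thus $\lp^{j+1}(\nat) \succ \lp^{j}(\nat)$ for
$j \geq 1$, and the rank is $\infty$.
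\end{example}

\begin{example}\label{exk}
Let $D_k$ define constants $a_1,\dots,a_k$ by
$a_j \sim (a_j \ra a_{j-1}) \ra a_{j-1}$, where $a_0$ is $\nat$. By
the same argument, it is ground and positive, and its rank is $k$. The
theory $\Thy_{D_0}$ is the theory $\Thy$ of \cite{DW05}. The rank is
not the nesting depth: the definitions
$a_j \sim (a_j \ra \nat) \ra a_{j-1}$ have rank $1$ for all
$k \geq 1$.
\end{example}

\section{Iterated fixpoints in arithmetic}

We recall the theories that serve as a measure, and then state the
classification.

\begin{definition}[The theories $\ID{k}$]
Let $L_0$ be the language of arithmetic with symbols for the primitive
recursive functions. Formulas are built with $\Ra$, $\fa$ and $\bot$,
and the other connectives are defined classically. The language
$L_{j+1}$ adds to $L_j$ a unary predicate symbol $P_A$, of {\em level}
$j+1$, for each formula $A(X,x)$ of $L_j \cup \{X\}$ in which the
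predicate $X$ occurs only positively and $x$ is the only free
variable.

The classical theory $\ID{k}$ has the axioms of equality, the axiom
$\neg\, S(x) = 0$, the defining equations of the function symbols,
induction for all formulas of $L_k$, and the axioms
$\fa x~(P_A(x) \Leftrightarrow A(P_A,x))$ for the symbols of $L_k$. We
write $\ID{\infty}$ for the union of these theories, usually written
$\ID{<\omega}$.
\end{definition}

Thus $\ID{0}$ is Peano arithmetic, and all these theories have a model
with domain $\mathbb{N}$. A function $f$ is {\em provably total} in a
theory if $f(m) = h(\mu n~(g(m,n) = 0))$, where $g$ and $h$ are
primitive recursive and the theory proves
$\fa x~\exists y~g(x,y) = 0$. Equivalently, the theory proves the
termination of some program computing $f$.

\begin{theorem}[Feferman \cite{Feferman}, Avigad \cite{Avigad96}]
\label{known}
The proof-theoretic ordinal of $\ID{k}$ is $\gamma_k$, where
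$\gamma_0 = \eps_0$ and $\gamma_{k+1} = \varphi_{\gamma_k}(0)$. That
of $\ID{\infty}$ is $\Gamma_0$. The theories $\ID{\infty}$ and $\ATR$
prove the same arithmetical sentences.
\end{theorem}

\begin{theorem}[Classification]\label{main}
Let $D$ be a positive system of definitions, of rank $k \leq \infty$
and of live rank $k'$.
\begin{enumerate}
\item All proofs of $\Thy_D$ strongly normalize, and the functions
definable in $\Thy_D$ are provably total in $\ID{k}$.
\item The functions definable in $\Sys_D$ are exactly the provably
total functions of $\ID{k'}$.
\item If $D$ is ground, the functions definable in $\Thy_D$ are
exactly the provably total functions of $\ID{k}$, and $\ID{k}$ does
not prove that all proofs of $\Thy_D$ have a normal form.
\end{enumerate}
\end{theorem}

With Theorem \ref{known} and Examples \ref{exinf} and \ref{exk}, this
gives the following.

\begin{corollary}
The functions definable in the theory formed with the rules
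(\ref{rnat}), (\ref{rarrow}) and (\ref{rloop}) are exactly the
provably total functions of $\ATR$. The normalization of this theory
is true and not provable in $\ATR$. No theory $\Thy_D$ with $D$
positive defines any other function. The theory $\Thy_{D_k}$ and the
system $\Sys_{D_k}$ define exactly the provably total functions of
$\ID{k}$.
\end{corollary}

\section{Equations of mixed polarity}

\subsection{Signed systems}

\begin{definition}[Signed system]
A {\em signed system} on a signed graph $G$ has, for each vertex $v$,
a set symbol $X_v$ and an equation
$$\fa x~(x \in X_v \Leftrightarrow F_v(x))$$
Here $F_v$ is a formula of $L_0$ extended with the set symbols, and
$X_w$ may occur in $F_v$ with a given polarity only if $G$ has an edge
of this sign from $v$ to $w$. The {\em theory} of the system is Peano
arithmetic with these equations and with induction for the extended
language.
\end{definition}

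This section is devoted to the proof of the following theorem.

\begin{theorem}\label{conserv}
If $G$ is positive and has rank $k \leq \infty$, then every sentence
of $L_0$ provable in the theory of a signed system on $G$ is provable
in $\ID{k}$.
\end{theorem}

\begin{remark}
Consider four recursive unknowns $X_1$, $X_2$, $Y_1$ and $Y_2$, where
$Y_1$ is increasing in $X_1$ and $X_2$, while $Y_2$ is increasing in
$X_1$ and decreasing in $X_2$. The rank is $1$. Yet no replacement of
unknowns by their complements makes the whole system monotone, and
solving the equations one after the other uses fixpoints of level $2$.
\end{remark}

Let $M$ be a model of $\ID{k}$, with $k$ finite. For $j \leq k$, let
$\Def_j$ be the collection of subsets of $M$ definable with parameters
in $L_j$. Then $\langle M,\Def_j \rangle$ is a model of $\ACA$.
Moreover, if $j \geq 1$ and $Z \in \Def_{j-1}$, it has the following
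property.
\begin{quote}
(FP) Every arithmetical formula $A(X,Z,x)$ that is positive in $X$,
and may have number parameters, has a fixpoint $X \in \Def_j$.
\end{quote}
Indeed, we can replace $Z$ by its definition and absorb the number
parameters into $x$ by pairing.

Call a signed graph {\em coherent} if any two paths with the same
source and the same target have the same sign. The main step is the
following.

\begin{proposition}\label{coherent}
Let $1 \leq j \leq k$ and $Z \in \Def_{j-1}$. A signed system on a
finite coherent graph, whose formulas may also contain $Z$ with both
polarities, has a solution in $\Def_j$.
\end{proposition}

We prove it in the next two subsections, reasoning inside
$\langle M,\Def_j \rangle$. We use three theorems of $\ACA$
\cite[Sections V.1 and V.2]{Simpson}: arithmetical transfinite
induction holds along every well-order, the Kleene--Brouwer order of a
tree with no infinite path is a well-order, and every $\Sigma^1_1$
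formula has a Kleene normal form.

\subsection{Scales}

We first simplify the system. Number the strongly connected components
of the graph $1,\dots,d$, in such a way that $e \leq c$ whenever $e$
is reachable from $c$. Choose a vertex $v_c$ in each component $c$.
Write $\sg(v,w)$ for the common sign of the paths from $v$ to $w$, and
$\sg(c,e)$ for $\sg(v_c,v_e)$. For $v$ in $c$, replace $X_v$ by its
complement if $\sg(v_c,v)$ is negative. Then code the unknowns of $c$
as a single set $Y_c$.

An edge of sign $\eta$ from $v$ in $c$ to $w$ in $e$ now gives a
dependency of sign $\sg(v_c,v)\,\eta\,\sg(v_e,w)$. This is $\sg(c,e)$,
since $\sg(v_e,w) = \sg(w,v_e)$. Hence the system takes the form
$$Y_c = \Phi_c(Y_1,\dots,Y_c) \qquad (c = 1,\dots,d)$$
where $\Phi_c$ is arithmetical in $Z$ and depends on $Y_e$ only if $e$
is reachable from $c$. It is increasing in $Y_e$ if $\sg(c,e)$ is
positive and decreasing otherwise. The sign $\sg(c,c)$ is positive,
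and $\sg(c,e)\,\sg(e,e') = \sg(c,e')$ whenever the left-hand side is
defined.

Let $L$ be a linear order and $a,b \in L^d$. We write $a \leq_c b$ if,
for every $e$ reachable from $c$, we have $a_e \leq b_e$ when
$\sg(c,e)$ is positive and $a_e \geq b_e$ when it is negative. By the
product rule for signs, if $a \leq_c b$ and $e$ is reachable from $c$,
then
\begin{equation}\label{inherit}
a \leq_e b \mbox{ if $\sg(c,e)$ is positive,} \qquad
b \leq_e a \mbox{ otherwise.}
\end{equation}
We write $a[c:=l]$ for the tuple obtained by replacing $a_c$ with $l$.

\begin{definition}[Scale]
A {\em scale} on $L$ is a family of sets $H_c(a)$, for $c \leq d$ and
$a \in L^d$, that satisfies the following conditions, where
$\Phi_c(H(a))$ stands for $\Phi_c(H_1(a),\dots,H_c(a))$.
\begin{enumerate}
\item If $a \leq_c b$ then $H_c(a) \subseteq H_c(b)$.
\item $H_c(a) \subseteq \Phi_c(H(a))$.
\item If $a_c < l$ then $\Phi_c(H(a)) \subseteq H_c(a[c:=l])$.
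\end{enumerate}
\end{definition}

The restriction of a scale to a suborder is a scale.

\begin{proposition}\label{woscale}
Every well-order $L$ arithmetical in $Z$ carries a scale.
\end{proposition}

\begin{proof}
We take the family that satisfies
$$H_c(a) = \Phi_c(H_1(a),\dots,H_{c-1}(a),K_c(a))
\quad\mbox{where}\quad K_c(a) = \bigcup_{l < a_c} H_c(a[c:=l])$$
Its existence is proved as in \cite{Avigad96}. Code the family as a
set $H$ of triples $x = \langle c,a,n \rangle$, and call
$\langle c,a_c \rangle$ the index of $x$. Indices are well-ordered
lexicographically. The equation has the form
$x \in H \Leftrightarrow \Psi(x)$, where $H$ occurs in $\Psi$ only in
subformulas ``$y$ has a smaller index than $x$ and $y \in H$''. In
each of the formulas $\Psi$ and $\neg\Psi$, replace the positive
occurrences of $y \in H$ by $y \in H^+$ and the negative ones by
$y \notin H^-$. We get two formulas positive in $H^+$ and $H^-$. By
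(FP), there are sets $H^+$ and $H^-$ equal to their respective
extensions. By transfinite induction on the index of $x$, we have
$x \in H^-$ if and only if $x \notin H^+$. Thus $H^+$ satisfies the
equation.

We prove condition 1 by induction on $c$ and then on $a_c$. Let
$a \leq_c b$. For $l < a_c$ we have $l < b_c$ and
$a[c:=l] \leq_c b[c:=l]$, hence $K_c(a) \subseteq K_c(b)$. For $e < c$
reachable from $c$, (\ref{inherit}) and the induction hypothesis give
$H_e(a) \subseteq H_e(b)$ if $\sg(c,e)$ is positive, and the reverse
inclusion otherwise. Hence $H_c(a) \subseteq H_c(b)$.

Condition 1 gives $K_c(a) \subseteq H_c(a)$, and condition 2 follows.
For condition 3, let $b = a[c:=l]$ with $a_c < l$. If $e < c$, then
$c$ is not reachable from $e$, so $H_e(a) = H_e(b)$ by condition 1. As
$H_c(a) \subseteq K_c(b)$, we get $\Phi_c(H(a)) \subseteq H_c(b)$.
\qed
\end{proof}

We now apply the method of pseudo-hierarchies
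\cite[Section V.4]{Simpson}.

\begin{proposition}\label{dense}
Some non-empty dense linear order without endpoints carries a scale.
\end{proposition}

\begin{proof}
Let $T_i$ be the tree of the finite sequences $s$ such that the oracle
machine number $i$, on input $i$ and with oracles $Z$ and $s$, does
not halt within $|s|$ steps. Let $T'_i$ be the tree of the sequences
that belong to $T_i$ when each entry $n$ is replaced by
$\lfloor n/2 \rfloor$. Let $\theta(i)$ be the statement that the
Kleene--Brouwer order of $T'_i$ carries a scale.

The formula $\theta$ is $\Sigma^1_1$ in $Z$. By the normal form
theorem, there is a machine, with number $i_0$, such that $\theta(i)$
holds if and only if, for some function $f$, this machine does not
halt on input $i$ with oracles $Z$ and $f$. In particular,
$\theta(i_0)$ holds if and only if $T_{i_0}$ has an infinite path. If
$T_{i_0}$ had none, $T'_{i_0}$ would have none, and Proposition
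\ref{woscale} would give $\theta(i_0)$, a contradiction. Hence
$T_{i_0}$ has an infinite path $f$, and $\theta(i_0)$ holds.

For every binary word $w$, the sequence $(2f(n) + w_n)_{n < |w|}$ is
in $T'_{i_0}$. Keep only the words $u01$ with $u \in \{00,11\}^*$.
None is a prefix of another, so the Kleene--Brouwer order compares the
corresponding sequences lexicographically. This is the infix order on
the nodes of the infinite binary tree, which is dense and has no
endpoints. We restrict the scale to this suborder. \qed
\end{proof}

\subsection{A generic point}

\begin{proof}[of Proposition \ref{coherent}]
Let $H$ be a scale on an order $Q$ given by Proposition \ref{dense}. A
{\em box} is a product of $d$ non-empty open intervals with endpoints
in $Q$. Its {\em corners} are the tuples of endpoints. A box
{\em decides} the pair $\langle c,n \rangle$ if the truth value of
$n \in H_c(a)$ is the same for all $a$ in the box.

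Every box $B$ contains a box that decides $\langle c,n \rangle$. If
$n \notin H_c(a)$ for all $a \in B$, we take $B$. Otherwise, let
$a \in B$ be such that $n \in H_c(a)$. For each $e$ reachable from
$c$, cut the $e$-th interval at $a_e$, and keep the upper part if
$\sg(c,e)$ is positive and the lower part otherwise. All points $b$ of
the new box satisfy $a \leq_c b$, hence $n \in H_c(b)$. By density, we
can shrink this box so that its corners are in $B$.

Enumerate the pairs $\langle c,n \rangle$. Choosing at each step the
suitable box with the least code, we get, by arithmetical
comprehension, a sequence $B_0 \supseteq B_1 \supseteq \dots$ such
that $B_m$ decides the $m$-th pair and contains the corners of
$B_{m+1}$. If $\langle c,n \rangle$ is the $m$-th pair, put $n$ in
$Y_c$ if and only if $n \in H_c(a)$ for the points $a$ of $B_m$.

We check that $Y_c = \Phi_c(Y_1,\dots,Y_c)$. Let $\langle c,n \rangle$
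be the $m$-th pair. Choose corners $a$ and $b$ of $B_{m+1}$ such that
$a \leq_c x \leq_c b$ for all $x \in B_{m+1}$. As $b \in B_m$, we can
choose $l > b_c$ such that $b' = b[c:=l]$ is in $B_m$.

For all $e$ and $n'$, there is a point $x \in B_{m+1}$ such that
$n' \in Y_e$ if and only if $n' \in H_e(x)$: any point of a late
enough box will do. So, by (\ref{inherit}) and condition 1, for every
$e$ reachable from $c$ we have $H_e(a) \subseteq Y_e \subseteq H_e(b)$
if $\sg(c,e)$ is positive, and the reverse inclusions otherwise. With
conditions 2 and 3, this gives
$$H_c(a) \subseteq \Phi_c(H(a)) \subseteq \Phi_c(Y_1,\dots,Y_c)
\subseteq \Phi_c(H(b)) \subseteq H_c(b')$$
As $a$ and $b'$ are in $B_m$, both $n \in H_c(a)$ and $n \in H_c(b')$
are equivalent to $n \in Y_c$. Hence so is
$n \in \Phi_c(Y_1,\dots,Y_c)$. \qed
\end{proof}

\subsection{Systems of arbitrary rank}

\begin{proof}[of Theorem \ref{conserv}]
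A proof mentions finitely many set symbols. Those whose equation is
not used can be given the equation $X_v = \emptyset$ and no outgoing
edge. So we may assume that $G$ is finite, and then $k$ is finite. By
the completeness theorem, it is enough to find a solution in $\Def_k$
in each model $M$ of $\ID{k}$, since induction then holds for the
extended language.

Call {\em height} of a vertex the rank of the subgraph reachable from
it. Heights do not increase along edges. By induction on $j$, we solve
in $\Def_j$ the equations of the vertices of height at most $j$. The
vertices of height $0$ lie on no cycle, so their equations are
explicit definitions.

Let $j \geq 1$, and code the sets already obtained as one set
$Z \in \Def_{j-1}$. Let $W$ be the set of vertices of height $j$ that
are reachable from a recursive vertex of height $j$. An edge leaving
$W$ goes to a vertex of smaller height.

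The subgraph induced by $W$ is coherent. Indeed, assume there are
paths of both signs from $v$ to $w$ in $W$. The vertex $v$ is
reachable from a recursive vertex $s$ of height $j$, and a chain
$t_j \succ \dots \succ t_1$ is reachable from $w$. Then $s \succ t_j$,
so the height of $s$ exceeds $j$, a contradiction.

Thus Proposition \ref{coherent} solves the equations of $W$. The other
vertices of height $j$ lie on no cycle, and their equations are again
explicit definitions. \qed
\end{proof}

\section{Cut elimination}\label{cut}

In this section we prove the first part of Theorem \ref{main}, by
building a typed variant of the pre-models of \cite{DW03} in the
theory of a signed system.

\subsection{Typed candidates}

We add an auxiliary constant $\omega$, which is a proof of every
proposition and has no reduction rule. Strong normalization is
expressed in $L_0$ by the existence of a bound on the length of
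reductions. If $\pi$ is well typed and strongly normalizing, we write
$\pi\wh$ for its weak head normal form. It is an abstraction or a term
$(h~\vec{e}\,)$, where $h$ is a variable or $\omega$, and $\vec{e}$ is
a list of terms and proof-terms. The following usual facts about
well-typed proof-terms are provable in Peano arithmetic.
\begin{itemize}
\item[(a)] If an instance of $\pi$ strongly normalizes, so does $\pi$.
Substituting terms for term variables, and variables or $\omega$ for
proof variables, does not change the lengths of reductions.
\item[(b)] If $h$ is a variable or $\omega$, then $(h~\vec{e}\,)$
strongly normalizes when the proof-terms in $\vec{e}$ do.
\item[(c)] The term $((\lambda\alpha~\pi)~\sigma~\vec{e}\,)$ strongly
normalizes when $\sigma$ and $((\sigma/\alpha)\pi~\vec{e}\,)$ do. The
term $((\lambda p~\pi)~t~\vec{e}\,)$ strongly normalizes when
$((t/p)\pi~\vec{e}\,)$ does.
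\item[(d)] Consequently, if $\pi$ and $(\pi\wh~e)$ strongly normalize,
so does $(\pi~e)$. In particular, applying a proof-term to a variable
preserves strong normalization.
\end{itemize}

\begin{definition}[Candidate]
For a closed proposition $A$, let $\SN_A$ be the set of strongly
normalizing proof-terms $\pi$ such that $\vdash \pi : A$. They may
contain $\omega$ and free term variables. A set $C \subseteq \SN_A$ is
a {\em candidate} if it contains all the elements of $\SN_A$ of the
form $(\omega~\vec{e}\,)$ and if, for $\pi \in \SN_A$, we have
$\pi \in C$ exactly when $\pi\wh \in C$.
\end{definition}

The set $\SN_A$ is a candidate. Given $C \subseteq \SN_A$ and
$C' \subseteq \SN_B$, or a family $C_t \subseteq \SN_{(t/p)A}$ indexed
by the types, we define
\begin{align*}
C \Ra C' &= \{\pi \in \SN_{A \Ra B} \mid \mbox{if }
\pi\wh = \lambda\alpha~\pi' \mbox{ then }
(\sigma/\alpha)\pi' \in C' \mbox{ for all } \sigma \in C\}\\
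\fa t~C_t &= \{\pi \in \SN_{\fa p\,A} \mid \mbox{if }
\pi\wh = \lambda p~\pi' \mbox{ then }
(t/p)\pi' \in C_t \mbox{ for all types } t\}
\end{align*}
These two sets are candidates, whatever the sets $C$, $C'$ and $C_t$
are.

\begin{definition}[The theory $U_D$]
The theory $U_D$ is the theory of the following signed system on the
graph of $D$:
$$R_{\nat} = \SN_{\eps(\nat)} \qquad\qquad
R_s = (R_{\dom(s)} \Ra R_{\cod(s)}) \quad\mbox{for } s \neq \nat$$
\end{definition}

We now fix a model $M$ of $U_D$. The sets above are read as subsets of
$M$, so they may contain non-standard proof-terms. The types that
index families are always standard. Candidates need not be definable
in $M$, and we use induction in $M$ only for formulas of the language
of $U_D$. By their equations, all the sets $R_s$ are candidates.

\begin{proposition}\label{elim}
Let $C$, $C'$ and the $C_t$ be candidates. An element $\pi$ of
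$\SN_{A \Ra B}$ is in $C \Ra C'$ if and only if $(\pi~\sigma) \in C'$
for all $\sigma \in C$. An element $\pi$ of $\SN_{\fa p\,A}$ is in
$\fa t~C_t$ if and only if $(\pi~t) \in C_t$ for all types $t$.
\end{proposition}

\begin{proof}
Let $\pi \in C \Ra C'$ and $\sigma \in C$. If
$\pi\wh = (\omega~\vec{e}\,)$, then $(\pi~\sigma)$ strongly normalizes
by (b) and (d), and its weak head normal form
$(\omega~\vec{e}~\sigma)$ is in $C'$. Otherwise, by typing,
$\pi\wh = \lambda\alpha~\pi'$, and so $(\sigma/\alpha)\pi' \in C'$.
Then $(\pi~\sigma)$ strongly normalizes by (c) and (d), and it has the
same weak head normal form as $(\sigma/\alpha)\pi'$. In both cases
$(\pi~\sigma) \in C'$.

Conversely, if $(\pi~\sigma) \in C'$ and
$\pi\wh = \lambda\alpha~\pi'$, then $(\sigma/\alpha)\pi'$ is a weak
head reduct of $(\pi~\sigma)$, so it is in $C'$. The proof for the
quantifier is the same, with $t$ in place of $\sigma$. \qed
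\end{proof}

\subsection{The rule of natural numbers}

We have interpreted $\nat$ by the arithmetical set of all its strongly
normalizing proofs, and we must check that this validates the rule
(\ref{rnat}). We do so by analyzing a proof applied to generic
arguments, as in the study of parameter-free polymorphism
\cite{AC,Aehlig,AT}. The induction measure is that of \cite{DN}.

\begin{proposition}\label{natrule}
Let $t$ be a type, $\pi \in R_{\nat}$, $\sigma_0 \in R_t$ and
$\sigma_S \in R_{\nat} \Ra R_t \Ra R_t$. Then
$(\pi~t~\sigma_0~\sigma_S) \in R_t$.
\end{proposition}

\begin{proof}
Let $p$ be a fresh variable, $\Gamma$ the context
$\alpha : \eps(p),\ \beta : \eps(\nat) \Ra \eps(p) \Ra \eps(p)$, and
$\theta$ the substitution $(t/p,\sigma_0/\alpha,\sigma_S/\beta)$. If
$\Gamma \vdash \rho : B$ then $\vdash \theta\rho : \theta B$. We prove
the following claim.
\begin{quote}
If $\Gamma \vdash \rho : B$ and $\rho$ strongly normalizes, then
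$\theta\rho$ strongly normalizes. If moreover $B \equiv \eps(p)$, then
$\theta\rho \in R_t$.
\end{quote}
The result follows with $\rho = (\pi~p~\alpha~\beta)$, which strongly
normalizes by (d). The claim is a formula of the language of $U_D$. We
prove it in $M$ by induction on the length of the longest reduction of
$\rho$, and then on the size of $\rho$.
\begin{itemize}
\item If $\rho$ is an abstraction, then $B \not\equiv \eps(p)$. For
$\rho = \lambda\gamma~\rho'$, we apply the induction hypothesis to
$(\omega/\gamma)\rho'$, which is typed in $\Gamma$, and we conclude
with (a). For $\rho = \lambda q~\rho'$, we apply it to $\rho'$.
\item If $\rho$ has a weak head reduct $\rho'$ in one step, we apply
the induction hypothesis to $\rho'$, and to the argument of the head
redex when it is a proof-term. By (c), $\theta\rho$ strongly
normalizes. It has the same weak head normal form as $\theta\rho'$, so
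it is in $R_t$ if $B \equiv \eps(p)$.
\item If $\rho = (\omega~\vec{e}\,)$, we apply the induction
hypothesis to the proof-terms of $\vec{e}$. We conclude with (b) and
the fact that $R_t$ is a candidate.
\item If $\rho = (\alpha~\vec{e}\,)$, then $\vec{e}$ is empty by
typing, and $\theta\rho = \sigma_0$.
\item Otherwise, by typing, $\rho$ is $\beta$, $(\beta~\rho_1)$ or
$(\beta~\rho_1~\rho_2)$, with $\Gamma \vdash \rho_1 : \eps(\nat)$ and
$\Gamma \vdash \rho_2 : \eps(p)$. By the induction hypothesis,
$\theta\rho_1$ strongly normalizes, which means that
$\theta\rho_1 \in R_{\nat}$, and $\theta\rho_2 \in R_t$. By
Proposition \ref{elim}, $\theta\rho$ is respectively in
$R_{\nat} \Ra R_t \Ra R_t$, in $R_t \Ra R_t$ or in $R_t$. Only in the
last case can we have $B \equiv \eps(p)$. \qed
\end{itemize}
\end{proof}

\subsection{A pre-model}

We associate a candidate to each standard closed proposition by
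$$\den{\eps(s)} = R_s \qquad \den{A \Ra B} = \den{A} \Ra \den{B}
\qquad \den{\fa p~A} = \fa t~\den{(t/p)A}$$

\begin{proposition}\label{valid}
Congruent closed propositions have the same denotation.
\end{proposition}

\begin{proof}
By confluence and by induction on propositions, it is enough to
consider the closed instances of the rules. The rules of $D$ are valid
by the equations of $U_D$. The right-hand side of (\ref{rnat}) denotes
a subset of $\SN_{\eps(\nat)} = R_{\nat}$. Conversely, let
$\pi \in R_{\nat}$. By Proposition \ref{natrule},
$(\pi~t~\sigma_0~\sigma_S) \in R_t$ for all suitable $\sigma_0$ and
$\sigma_S$. As these can be taken equal to $\omega$, the terms
$(\pi~t)$ and $(\pi~t~\sigma_0)$ strongly normalize. Three
applications of Proposition \ref{elim} then show that $\pi$ is in the
denotation of the right-hand side. \qed
\end{proof}

\begin{proposition}\label{adequacy}
Consider a standard derivation of $\Gamma \vdash \pi : A$. Let
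$\theta$ map each term variable to a type, and each variable
$\alpha : B$ of $\Gamma$ to an element of $\den{\theta B}$. Then
$\theta\pi \in \den{\theta A}$.
\end{proposition}

\begin{proof}
By induction on the derivation. The axiom rule is immediate,
conversion follows from Proposition \ref{valid}, and the eliminations
follow from Proposition \ref{elim}. For an introduction, $\theta\pi$
is a well-typed abstraction. The induction hypothesis gives the
required property of all instances of its body. The instance by
$\omega$, or by $\nat$, shows by (a) that $\theta\pi$ strongly
normalizes. \qed
\end{proof}

\begin{proof}[of Theorem \ref{main}, part 1]
Let $\pi$ be a proof of $\Thy_D$. Apply Proposition \ref{adequacy},
substituting $\nat$ and $\omega$ for the variables. By (a), $\pi$
strongly normalizes in every model of $U_D$. By Theorem \ref{conserv},
this is provable in $\ID{k}$, hence true.

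Now let $\pi$ be a closed proof of $\eps(\nat) \Ra \eps(\nat)$. In
every model $M$ of $U_D$, we have $\pi \in R_{\nat} \Ra R_{\nat}$ and
$\overline{n} \in R_{\nat}$ for all $n \in M$. Thus $U_D$ proves that
$(\pi~\overline{n})$ strongly normalizes for all $n$. By Theorem
\ref{conserv}, so does $\ID{k}$. Hence a function defined by $\pi$ is
provably total in $\ID{k}$. \qed
\end{proof}

\begin{remark}
For the theory $\Thy$ of \cite{DW05} the graph has no cycle, and all
the sets $R_s$ are arithmetical. The fixpoint used there is therefore
not needed for minimal logic.
\end{remark}

\section{The system T}

In this section, $D$ is a positive system of live rank $k'$.

\subsection{Closed terms}

The translation of \cite{DW05} maps the terms of type $s$ of $\Sys_D$
to proofs of $\eps(s)$. It commutes with abstraction and application,
and
\begin{gather*}
|0| = \overline{0} \qquad\qquad
|S(u)| = \lambda p~\lambda\alpha~\lambda\beta~
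(\beta~|u|~(|u|~p~\alpha~\beta))\\
|\Rec^s(a,f,u)| = (|u|~s~|a|~|f|)
\end{gather*}
Each reduction step is translated to at least one step, and
$|S^n(0)|$ reduces to $\overline{n}$. Hence $\Sys_D$ is strongly
normalizing, and the functions definable in $\Sys_D$ are definable in
$\Thy_D$.

The reduction of $\Sys_D$ is orthogonal, hence confluent, and it
preserves types. A closed normal term is a numeral or an abstraction.
So each closed term $u$ of type $\nat$ has a value $\val(u)$ in
$\mathbb{N}$. We now write $n$ for $S^n(0)$.

\begin{proposition}\label{upperT}
The functions definable in $\Sys_D$ are provably total in $\ID{k'}$.
\end{proposition}

\begin{proof}
Let $E_{\nat}$ be the set of closed terms of type $\nat$ that reduce
to a numeral. If $s$ is not live, let $E_s$ be the set of all closed
terms of type $s$. These sets are defined in $L_0$. For the other
types, take the equation
\begin{equation}\label{tait}
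E_s = \{u \mbox{ closed of type } s \mid (u~w) \in E_{\cod(s)}
\mbox{ for all } w \in E_{\dom(s)}\}
\end{equation}
This is a signed system on the graph of live types. Add to its theory,
for each type that has no closed term, the true $\Pi^0_1$ sentence
stating this fact. Then (\ref{tait}) is provable also when $s$ is not
live, since either $\cod(s)$ is not live or $\dom(s)$ has no closed
term.

Each $E_s$ is provably closed under conversion between closed terms of
type $s$. This is trivial if $s$ is not live and follows from
confluence for $\nat$. For the other live types, it follows by
induction on the number of arguments. Now, by induction on a given
term, the theory proves that it lies in the set $E_s$ of its type
whenever its variables are replaced by elements of the sets of their
types. Application and abstraction use (\ref{tait}) and conversion.
For the recursor, one proves $\Rec^s(a,f,n) \in E_s$ by induction on
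$n$ and then uses conversion.

So, for a closed term $u$ of type $\nat \ra \nat$, the theory proves
that $(u~n)$ reduces to a numeral for all $n$. Write this as
$\fa x~\exists y~g(x,y) = 0$, where $y$ codes the reduction. By
Theorem \ref{conserv}, it follows in $\ID{k'}$ from one true sentence
$\fa y~g'(y) = 0$. Hence $\ID{k'}$ proves
$\fa x~\exists y~(g(x,y) = 0 \vee g'(y) \neq 0)$. In $\mathbb{N}$, the
least such $y$ codes a reduction of $(u~x)$ to its value. \qed
\end{proof}

For the converse we need an extensional equality. For closed terms $u$
and $v$ of the same type, we write $u \approx v$ if
$\val(u~\vec{w}) = \val(v~\vec{w})$ for all closed $\vec{w}$ such that
$(u~\vec{w})$ has type $\nat$. This equivalence contains conversion.
At a function type, $u \approx v$ holds if and only if
$(u~w) \approx (v~w)$ for all closed $w$. The next proposition is
Milner's context lemma \cite{Milner}, whose proof is not affected by
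recursive types.

\begin{proposition}\label{context}
If $u \approx v$ and $f$ is closed, then $(f~u) \approx (f~v)$.
\end{proposition}

\begin{proof}
It is enough to show that $\val(C[u]) = \val(C[v])$ for every term
$C[x]$ of type $\nat$ with no free variable other than $x$. If $u$ has
type $\nat$, this follows from confluence. Otherwise, we may assume
that $u$ is an abstraction, and we use induction on the length of the
longest reduction of $C[u]$.

If $C$ is not normal, we reduce it by one step and apply the induction
hypothesis. If $C$ is a numeral, there is nothing to prove. Otherwise,
descending through the successors and the last arguments of the head
recursors, we find a subterm $(x~\vec{C})$ of type $\nat$ that is not
under a binder. Let $C'$ be obtained from $C$ by replacing this one
occurrence of $x$ with $u$. Then $C'[u] = C[u]$ and $C'$ is not
normal, so the first case gives $\val(C[u]) = \val(C'[v])$. Finally,
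$C'[v]$ and $C[v]$ differ only by the closed subterms $(u~\vec{C}[v])$
and $(v~\vec{C}[v])$, which have the same value. \qed
\end{proof}

\subsection{Retractions}

\begin{definition}[Retract]
We write $s \ret t$ if there are closed terms $i : s \ra t$ and
$o : t \ra s$ such that $(o~(i~u)) \approx u$ for all closed $u$ of
type $s$.
\end{definition}

By Proposition \ref{context}, this relation is a preorder. The
following codings are those of the reduction of finite types to pure
types \cite{Troelstra}.

\begin{proposition}\label{retracts}
If $s \ret s'$ and $t \ret t'$, then $(s \ra t) \ret (s' \ra t')$.
Moreover, if $s$ is live, then $\neg s$ is live and
\begin{enumerate}
\item $\nat \ret s$ and, when $s \neq \nat$, $\cod(s) \ret s$ and
$\neg\dom(s) \ret s$,
\item $s \ret \neg\neg s$,
\item $(s \ra \neg s) \ret \neg s$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first statement, take $f \mapsto i_t \circ f \circ o_s$ and
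$f \mapsto o_t \circ f \circ i_s$. Now let
$s \sim s_1 \ra \dots \ra s_n \ra \nat$ be live, and let $\vec{x}$ be
variables of types $s_1,\dots,s_n$. The term $\lambda\vec{x}~0$ has
type $s$, so $\neg s$ is live.

For 1, embed $\cod(s)$ as the constant functions, and retract by
applying to a closed term of type $\dom(s)$. As $\cod(s)$ is live,
iterating gives $\nat \ret \cod(s) \ret s$. The first statement then
gives $\neg\dom(s) \ret s$.

For 2, take $i = \lambda u~\lambda f~(f~u)$ and
$o = \lambda g~\lambda\vec{x}~(g~\lambda u~(u~\vec{x}))$.

For 3, let $J$, $J_1$ and $J_2$ define a primitive recursive pairing
and its projections. At type $s$, put
$\langle u,v \rangle = \lambda\vec{x}~(J~(u~\vec{x})~(v~\vec{x}))$ and
$w_l = \lambda\vec{x}~(J_l~(w~\vec{x}))$. For closed $u$ and $v$, we
have $\langle u,v \rangle_1 \approx u$ and
$\langle u,v \rangle_2 \approx v$. Take
$i = \lambda f~\lambda w~(f~w_1~w_2)$ and
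$o = \lambda g~\lambda u~\lambda v~(g~\langle u,v \rangle)$. \qed
\end{proof}

\begin{proposition}\label{paths}
In the graph of live types, if $s$ is recursive then
$\neg\neg s \ret s$, and if $s \succ t$ then $t \ret s$ and
$t \ret \neg s$.
\end{proposition}

\begin{proof}
If a path from $s$ to $t$ has $n$ negative edges, then
$\neg^n t \ret s$. This follows by induction on the path from
Proposition \ref{retracts}(1) and the monotonicity of $\neg$ for
$\ret$. By Proposition \ref{retracts}(2), we also have
$\neg^m t \ret s$ for every $m \leq n$ with the same parity as $n$.

From a live type, the positive edges lead to $\nat$. So a cycle has a
negative edge, and by positivity it has an even number of them. This
gives $\neg\neg s \ret s$. If $s \succ t$, we get $t \ret s$ and
$\neg t \ret s$, hence $t \ret \neg\neg t \ret \neg s$. \qed
\end{proof}

\subsection{Realizing the fixpoints}

Fix a finite chain $s_m \succ \dots \succ s_1$ in the graph of live
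types, possibly with $m = 0$. We give a type to each formula of $L_m$
by
\begin{gather*}
\tau(\bot) = \tau(a = b) = \nat \qquad\qquad
\tau(P(a)) = s_j \mbox{ if $P$ has level $j$}\\
\tau(A \Ra B) = \tau(A) \ra \tau(B) \qquad\qquad
\tau(\fa x~A) = \nat \ra \tau(A)
\end{gather*}

\begin{proposition}\label{universal}
Let $P$ have level $j$ and let $B$ be a formula of
$L_{j-1} \cup \{P\}$. If $P$ occurs only positively in $B$, then
$\tau(B) \ret s_j$. If it occurs only negatively, then
$\tau(B) \ret \neg s_j$.
\end{proposition}

\begin{proof}
By induction on $B$, writing $s$ for $s_j$. The atom $P(a)$ has type
$s$. The other atoms have type $\nat$ or $s_i$ with $i < j$. These
types are retracts of both $s$ and $\neg s$, by Propositions
\ref{retracts} and \ref{paths}. If $B$ is an implication, the
induction hypothesis and the same propositions give, in the positive
case,
$$\tau(B) \ret (\neg s \ra s) \ret (\neg s \ra \neg\neg s) \ret
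\neg\neg s \ret s$$
and, in the negative case, $\tau(B) \ret (s \ra \neg s) \ret \neg s$.
A universal formula is treated as an implication whose premise has
type $\nat$. \qed
\end{proof}

Thus, for each symbol $P = P_A$ of level $j$, we can choose terms
$i_P$ and $o_P$ that witness $\tau(\neg\neg A(P,x)) \ret s_j$. We use
them in Kreisel's modified realizability \cite{Troelstra}, with
Friedman's interpretation of $\bot$ \cite{Friedman}.

\begin{definition}[Realizability]
Let $O \subseteq \mathbb{N}$. For a closed formula $B$ and a closed
term $u$ of type $\tau(B)$, the relation $u \Vdash B$ is given by the
following equivalences.
\begin{itemize}
\item $u \Vdash \bot$ iff $\val(u) \in O$.
\item $u \Vdash a = b$ iff $a = b$ is true or $\val(u) \in O$.
\item $u \Vdash B \Ra C$ iff $(u~v) \Vdash C$ for all $v \Vdash B$.
\item $u \Vdash \fa x~B$ iff $(u~n) \Vdash (n/x)B$ for all $n$.
\item $u \Vdash P(a)$ iff $(o_P~u) \Vdash \neg\neg A(P,n)$, where
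$P = P_A$ and $n$ is the value of $a$.
\end{itemize}
\end{definition}

The last clause is circular. Once the symbols of smaller level are
interpreted, its right-hand side is increasing in the relation
$u \Vdash P(n)$, and we take the least solution. By induction on $B$,
the relation $u \Vdash B$ is unchanged when a closed arithmetical term
in $B$ is replaced by its value, or when $u$ is replaced by
$v \approx u$. For $P(a)$, the latter holds by Proposition
\ref{context}, since the right-hand side depends on $u$ only through
the values of the terms $(o_P~u~w)$.

\begin{proposition}\label{sound}
For each closed theorem of $\ID{m}$, there is a closed term of
$\Sys_D$ that realizes it for all $O$.
\end{proposition}

\begin{proof}
We consider the universal closures of the provable formulas. The rules
of minimal logic are realized by abstraction and application, the
primitive recursive functions being definable in $\Sys_D$. True
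equations are realized by $0$, and $\neg\, S(x) = 0$ by the identity.
Induction is realized by the recursor.

The implications $P(x) \Ra \neg\neg A(P,x)$ and
$\neg\neg A(P,x) \Ra P(x)$ are realized by $o_P$ and $i_P$, the second
because $(o_P~(i_P~v)) \approx v$. The formula
$\neg\neg\, x = y \Ra x = y$ is realized by
$\lambda f~(f~\lambda z~z)$. Indeed, every term realizes a true
equation, and the identity realizes the negation of a false one.

From these formulas, minimal logic proves $\neg\neg B \Ra B$ for
atomic $B$, since $P(a)$ is equivalent to a negation. By induction on
$B$, it then proves it for all $B$. So classical logic is realized,
and so are the two implications between $P(x)$ and $A(P,x)$.

It remains to realize $x = y \Ra B(x) \Ra B(y)$. The realizer tests
whether the two numbers are equal. If they are, it returns the
realizer of $B(x)$. If not, the realizer of $x = y$ realizes $\bot$,
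and it is passed to the realizer of $\bot \Ra B(y)$. None of these
terms depends on $O$. \qed
\end{proof}

\begin{proposition}\label{lower}
The provably total functions of $\ID{m}$ are definable in $\Sys_D$.
\end{proposition}

\begin{proof}
Let $f(n) = h(\mu y~(g(n,y) = 0))$, where $\ID{m}$ proves
$\fa x~\neg\fa y~\neg\, g(x,y) = 0$. Let $u$ be the realizer of this
formula given by Proposition \ref{sound}, and let
$$v = \lambda x~\lambda y~\lambda z~(\mbox{if } g(x,y) = 0
\mbox{ then } y \mbox{ else } z)$$
Fix $n$ and take $O = \{l \mid g(n,l) = 0\}$. Let
$w \Vdash g(n,l) = 0$. If $l \in O$, the value of $(v~n~l~w)$ is $l$.
Otherwise it is $\val(w)$, which is in $O$ because the equation is
false. Hence $(v~n) \Vdash \fa y~\neg\, g(n,y) = 0$, and
$\val(u~n~(v~n)) \in O$.

Thus $\lambda x~(u~x~(v~x))$ defines a function $b$ such that
$g(n,b(n)) = 0$ for all $n$. We obtain $f$ by a search bounded by $b$,
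followed by $h$. \qed
\end{proof}

\subsection{Application to the classification}

\begin{proof}[of Theorem \ref{main}, parts 2 and 3]
A proof in $\ID{k'}$ is a proof in $\ID{m}$ for some finite
$m \leq k'$, and the graph of live types has a chain of length $m$.
So part 2 follows from Propositions \ref{upperT} and \ref{lower}.

If $D$ is ground, then $k = k'$. The provably total functions of
$\ID{k}$ are definable in $\Sys_D$, hence in $\Thy_D$, and part 1 gives
the converse.

Finally, assume that $\ID{k}$ proves that all proofs of $\Thy_D$ have
a normal form. Put $f(n) = l + 1$ if $n$ codes a derivation of
$\vdash \pi : \eps(\nat) \Ra \eps(\nat)$ and the normal form of
$(\pi~\overline{n})$ is $\overline{l}$. Put $f(n) = 0$ otherwise. Then
$f$ is provably total in $\ID{k}$, so it is defined by a proof of
$\Thy_D$. If $n$ codes a derivation of this proof, we get
$f(n) = f(n) + 1$, a contradiction. \qed
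\end{proof}

\end{document}
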